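# Bias Balancing of Group-Limited Routing in Mixture-of-Experts Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-experts (MoE) models in the style of DeepSeek-V3 balance their experts by adding a tuned bias to each routing score. Existing theory explains this tuning as descent on a convex function, which requires every token to take its best route. The two-step, group-limited rule released with these models sometimes takes another route. We show that this difference changes the complexity of balancing. Under the released rule, a perfectly balancing bias still exists for stationary, noisy traffic. Finding one is PPAD-complete as the number of experts grows, already with 8 groups, 4 groups per token and 8 experts per token. With $E$ experts, it is PPAD-complete even to find a bias under which no expert is unused and none exceeds $E^{1-\varepsilon}$ times its fair share. The result is a dichotomy: balancing takes randomised polynomial time where the released rule is score-optimal, and is PPAD-complete everywhere else. Without any complexity assumption, we also give stationary traffic at the exact shape of DeepSeek-V3 on which its bias update leaves some group at least 25% overloaded at every step, however small the steps. Three changes each make balancing tractable: selecting routes exactly, giving the two steps separate biases, or drawing each token's bias from a list.

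## 1 Introduction

An MoE layer sends each token to $K$ of its $E$ experts. An expert that receives too many tokens delays the layer, and one that receives none is wasted. Auxiliary-loss-free balancing (Wang et al., 2024) gives every expert a bias, which it lowers when the expert is overloaded and raises when it is underloaded. DeepSeek-V3 combines this method with *group-limited routing*: a token first keeps $M$ of $N$ groups of experts and then chooses within them (DeepSeek-AI, 2024).

For plain top-$K$ routing, the biases are dual variables of an assignment problem, and convexity explains why they can be learned (Han & Zhong, 2025). The group-limited rule falls outside this explanation. Anonymous (2026) proves that it can miss a token's best legal route at all but four families of shapes. In that paper's measurements it misses on about 13% of routing decisions, and a miss costs about 1% of the score on average. That paper bounds what the misses cost in score. It leaves open whether biases can still balance the load.

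We answer this question. A balancing bias exists (Theorem 4.1), but finding it is as hard as finding a Nash equilibrium (Theorem 4.2). The hardness applies to every tuning method, including one that knows the distribution of the scores. It needs no drift in the traffic and no requirement on the routing score. It also holds for a very weak goal, namely avoiding both dead experts and an almost total collapse onto one expert.

The cause is that the released rule counts experts that it does not select. The bias of such an expert can redirect tokens without changing its own load, and this one-way influence is enough to wire a circuit (Section 3).

Our contributions are the following. (i) We prove that balancing biases exist and classify the complexity of finding them for every $(N,M,K)$ at which the rule is defined. (ii) We show that the deployed update can circle a balancing bias forever at the deployed shape (Theorem 4.3). (iii) We prove that three modifications remove the obstacle (Proposition 4.4).

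## 2 Setting and Related Work

### 2.1 Group-Limited Routing with Biases

We follow the notation of Anonymous (2026). There are $E=NL$ experts in groups $G_1,\dots,G_N$ of size $L$, and $K=Mq$ for an integer $1\le q\le L$. A *legal route* is a 0/1 vector that selects $K$ experts from at most $M$ groups. The *deployed shape* is $(N,L,M,K)=(8,32,4,8)$.

**Rules.** For $p\in\mathbb R^E$, the *group score* $\pi_g(p)$ is the mean of the $q$ largest entries of $p$ in $G_g$. The *released rule* keeps the $M$ groups of highest group score and selects the $K$ largest entries in them. We write $n(p)$ for its route. *Exact selection* maximises $p^\top z$ over legal routes $z$, with value $H(p)$. The released rule attains $H(p)$ for all $p$ if and only if $M=1$, $M=N$, $q=1$ or $q=L$ (Anonymous, 2026, Theorem 4.1(a)). We call the other shapes *inexact*.

**Traffic.** A *traffic* is a finite list of types with rational probabilities and base vectors, together with a rational noise width $\sigma>0$. A token draws a type and adds independent uniform noise from $[0,\sigma]$ to each base score. The resulting scores $s$ lie in $[0,1]^E$. The noise gives ties probability zero.

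**Load.** Under a bias $b\in\mathbb R^E$, the rule is applied to $s+b$. The *load* $x_e(b)$ is the probability that expert $e$ is selected. The fair share is $\kappa=K/E$, and $d(b)=x(b)-\kappa\mathbf 1$ is the *excess*, whose entries sum to zero. An expert is *dead* if its load is zero, and *live* otherwise. A bias is *$\varepsilon$-balanced* if $\|d(b)\|_\infty\le\varepsilon\kappa$.

**Updates.** Both standard updates start from $b^0=0$:

$$b^{i+1}=b^i-\gamma_i\operatorname{sign}d(b^i)\quad\text{(sign)},\qquad b^{i+1}=b^i-\gamma_i\,d(b^i)\quad\text{(proportional)}.$$

Here $\operatorname{sign}0=0$. DeepSeek-V3 uses the sign update with step $0.001$, on loads measured in a batch. We use expected loads.

**Complexity.** PPAD is the class of search problems for which approximate Brouwer fixed points and Nash equilibria are complete (Papadimitriou, 1994; Daskalakis et al., 2009). Its complete problems always have solutions and are believed to have no polynomial-time algorithm.

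### 2.2 Related Work

Earlier work falls into three lines.

(i) **Bias tuning.** Han & Zhong (2025) prove approximate balance and logarithmic regret for top-$K$ routing. Other methods set the biases by quantiles (Neitemeier et al., 2026) or by feedback control (Hou & Yurtsever, 2026; Jin et al., 2026). The convex potential behind balancing appears already in the work of Aurenhammer et al. (1998) on power diagrams. Theorem 4.2 limits any extension of these methods to the released rule.

(ii) **Limits of routing.** The closest work is Anonymous (2026). It shows that group prices on the released rule can lose $1/64$ of the best balanced score, and that fixed biases fail on bursty traffic. It also proves NP-hardness of the best exactly balanced routing, an obstacle that its router removes with a small load allowance. Buljić (2026) proves NP-hardness for choosing among listed routes. None of these results concerns the difficulty of finding a bias that balances stationary traffic.

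(iii) **Market equilibrium.** Biases act like prices. Price adjustment can cycle (Scarf, 1960), and equilibria of non-monotone markets are PPAD-hard (Chen et al., 2017). We borrow this line's fixed-point existence argument and its strategy of simulating gates. Its hard instances rely on agents with budgets. Tokens have no budgets, and if they optimised exactly, the problem would be convex. A different construction is therefore needed.

## 3 How the Released Rule Computes

Take $M=q=2$, and consider a token that sees three groups. The first holds many experts with biased score near 0. It is always kept and can fill the whole route. The other two groups compete for the remaining place. Their two best biased scores are

$$(\,b_v,\ \ b_{u}-8-c\,)\qquad\text{and}\qquad(\,b_{u'}-4,\ \ b_{u''}-4\,),$$

where the biases lie in $[0,1]$ and $|c|\le1$. The token never selects $u$, $u'$ or $u''$, because their scores are well below 0. Up to noise, it selects $v$ exactly when

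$$b_v>0\quad\text{and}\quad b_v>c+b_{u'}+b_{u''}-b_u .$$

Let a second type select $v$ when $b_v>1$, and let both types be much more frequent than the fair share. Then $v$ is dead below the threshold

$$\operatorname{clip}(c+b_{u'}+b_{u''}-b_u),\qquad \operatorname{clip}(t)=\min\{1,\max\{0,t\}\},$$

and heavily overloaded above it. Any acceptable bias must therefore evaluate this gate.

This picture assumes that all other experts have the intended biases. An algorithm need not respect that assumption: it could lift other groups to the level of the first, or keep an expert live through a very rare event. Most of the proof deals with these possibilities. We build one copy of the circuit for each group, and we show that every acceptable bias leaves at least one copy working.

## 4 Theory

The proofs are in Appendix A.

**Theorem 4.1 (A balancing bias exists).** *At every inexact shape and for every traffic, some bias gives every expert load exactly $\kappa$ under the released rule. For fixed $N$, $M$ and $q$, finding an $\varepsilon$-balanced bias, given the traffic and $\varepsilon>0$, is in PPAD.*

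Per-expert biases are thus expressive enough. The difficulty lies in finding them.

**Theorem 4.2 (Dichotomy).** *Fix $N$, $M$ and $q$. Let $L$ and the traffic be the input, and route with the released rule.*

*(a) If $M=1$, $M=N$ or $q=1$, an $\varepsilon$-balanced bias can be found in randomised time polynomial in the input size, $1/\sigma$ and $1/\varepsilon$.*

*(b) In every other case, for every constant $\varepsilon\in(0,1)$, it is PPAD-complete to find a bias with*

$$0<x_e(b)\le E^{1-\varepsilon}\kappa\qquad\text{for all }e.$$

*(c) In the cases of (b), it is also PPAD-complete to find a bias with $\max_ex_e(b)\le(1+E^{-\varepsilon})\kappa$. Given PCP for PPAD, the same holds for $\max_ex_e(b)\le(1+\delta)\kappa$, with a constant $\delta=\delta(N,M,q)>0$.*

*In the hard instances, $\sigma$ is a constant that depends only on $q$.*

No load exceeds $(E/K)\kappa$, so the upper limit in (b) is close to the trivial one. Part (c) allows dead experts and limits only the busiest one. PCP for PPAD, stated in Appendix A.3, was conjectured by Babichenko et al. (2016), and a preprint of OpenAI (2026) announces a proof. Only the second sentence of (c) uses it.

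Theorem 4.2 lets the number of experts grow. We next ask what the deployed update does with 256 experts.

**Theorem 4.3 (The updates can fail forever).** *At the deployed shape there is a traffic with the following property. Under the released rule, with the sign or the proportional update and any steps $0\le\gamma_i\le0.001$, some group receives at least $5/4$ of its fair share at every step.*

The biases in this example stay constant within each group, so the theorem also covers updates of group prices. On the same traffic, the proportional update with a small step converges once selection is exact, by the next result.

**Proposition 4.4 (Three remedies).** *The following hold for every traffic.*

*(a) Exact selection. The proportional update with step $\sigma/E$ satisfies $\sum_i\|d(b^i)\|_2^2\le2KE/\sigma$, so the loads converge to $\kappa$. An $\varepsilon$-balanced bias can be found within the time bound of Theorem 4.2(a).*

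*(b) Separate biases. Suppose that the router keeps the $M$ groups with the largest $\pi_g(s)+c_g$ and selects the $K$ largest entries of $s+b$ in them. Then an $\varepsilon$-balanced pair $(c,b)$ can be found within the same time bound.*

*(c) A list of biases. For the released rule at an inexact shape, let $R=(K+1)E+1$. The proportional update with a constant step $0<\gamma\le1/K$ satisfies*

$$\Big\|\frac1I\sum_{i<I}d(b^i)\Big\|_2\le\frac{R\sqrt E+1}{\gamma I}.$$

*The same bound therefore holds for the excess when each token draws its bias uniformly from $b^0,\dots,b^{I-1}$.*

Remedy (b) keeps the two-step router and adds only $N$ parameters. It shows that the hardness comes from using one bias in both steps. Part (c) is an instance of the perceptron cycling argument (Block & Levin, 1970; Gelfand et al., 2010). Together with Theorem 4.3, it shows that loads averaged over the steps can converge to perfect balance although every bias along the way, once frozen, overloads a group.

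## 5 Conclusion

As the number of experts grows, biases for the released rule can be found efficiently where it is score-optimal. Everywhere else, even very weak balance is PPAD-complete, although perfect balance is attainable. A general guarantee for efficient bias tuning therefore requires a change to the router or an assumption on the traffic, unless PPAD is tractable.

These are worst-case results, and we do not claim that trained models produce our instances. The example of Theorem 4.3 uses expected loads and an exact symmetry. For the busiest expert alone, a gap remains. Switching off all but $M$ groups and applying Theorem 4.2(a) gives overload close to $N/M$, whereas our lower bound is $1+\delta$.

## References

Anonymous. Optimality and load balance of group-limited routing in mixture-of-experts. Submission to ICLR 2027, 2026.

F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

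Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? In *ITCS*, 2016.

H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26, 1970.

I. Buljić. How flexible is mixture-of-experts routing? Feasibility, complexity, and empirical limits. arXiv:2612.28906, 2026.

X. Chen, D. Paparas, and M. Yannakakis. The complexity of non-monotone markets. *Journal of the ACM*, 64(3), 2017.

C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1), 2009.

DeepSeek-AI. DeepSeek-V3 technical report. arXiv:2412.19437, 2024.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*, 2022. arXiv:2209.15149.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

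K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6), 2010.

A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling. On herding and the perceptron cycling theorem. In *NeurIPS*, 2010.

X. Y. Han and Y. Zhong. A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models. arXiv:2512.03915, 2025.

Y. Hou and A. Yurtsever. Rethinking MoE load balancing as feedback control. arXiv:2611.09252, 2026.

P. Jin et al. ID Balancing: Stable training of extremely sparse MoE via PID-based load control. arXiv:2609.39137, 2026.

P. Neitemeier, J. Li, A. Serra, P. Scholl, and S. Maskey. Exact quantile balancing and load-error injection for mixture-of-experts. arXiv:2609.28053, 2026.

OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

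C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3), 1994.

H. Scarf. Some examples of global instability of the competitive equilibrium. *International Economic Review*, 1(3), 1960.

L. Wang, H. Gao, C. Zhao, X. Sun, and D. Dai. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664, 2024.

## A Theory: Setting and Proofs

### A.1 Notation and Two Lemmas

Routes do not change when all scores are shifted by a constant, or when scores and biases are multiplied by the same positive number. We therefore describe constructions in convenient units and rescale them to $[0,1]$ afterwards. Write $\operatorname{sp}(p)=\max_ep_e-\min_ep_e$.

**Lemma A.1 (Continuity).** *For either rule, $\|x(b)-x(b')\|_2\le(E/\sigma)\|b-b'\|_2$.*

*Proof.* The laws of $s+b$ and $s+b'$ are within total variation distance $\|b-b'\|_1/\sigma$. This bounds the change in each of the $E$ loads. □

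**Lemma A.2 (Extreme biases are pushed back).** *For the released rule at an inexact shape, $\operatorname{sp}(b)\ge R=(K+1)E+1$ implies $b^\top d(b)\ge1$.*

*Proof.* If $J$ indexes the $k$ largest entries of $y\in\mathbb R^m$ and $0<k<m$, then

$$\sum_{i\in J}y_i-\frac km\sum_iy_i=\frac1m\sum_{i\in J,\,j\notin J}(y_i-y_j)\ge\frac{\operatorname{sp}(y)}m. \tag{1}$$

Fix $p$. Let $\Delta_g$ be its spread in $G_g$, and let $\Delta$ be the spread of the group scores. Each group score lies between the extreme entries of its group, so $\operatorname{sp}(p)\le\Delta+\sum_g\Delta_g$. The released route scores at least $q\sum_{g\text{ kept}}\pi_g(p)$. Applying (1) to the group scores, and then inside each group, gives

$$p^\top n(p)\ge\frac{q\Delta}N+\frac MN\sum_g\Big(\frac qL\sum_{e\in G_g}p_e+\frac{\Delta_g}L\Big)\ge\kappa\mathbf 1^\top p+\frac{\operatorname{sp}(p)}E.$$

For $p=s+b$ we have $\operatorname{sp}(p)\ge R-1$ and $s^\top(n(p)-\kappa\mathbf 1)\le K$. Hence $b^\top(n(p)-\kappa\mathbf 1)\ge1$. Take expectations. □

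### A.2 Proof of Theorem 4.1

Let $F(b)$ be the projection of $b-d(b)$ onto $[0,R+2]^E$.

*Step 1: approximate fixed points are balanced.* Let $b$ lie in this box, with $\|F(b)-b\|_\infty\le\zeta$ and $0\le\zeta<1/(E(R+2))$. Then $d_e>\zeta$ forces $b_e\le\zeta$, and $d_e<-\zeta$ forces $b_e\ge R+2-\zeta$. Because $d_e\le1$, every product $b_ed_e$ is at most $(R+2)\zeta$. Hence $b^\top d<1$.

Suppose that $\|d\|_\infty>E\zeta$. The entries of $d$ sum to zero, so one exceeds $\zeta$ and another is below $-\zeta$. Then $\operatorname{sp}(b)\ge R$, which contradicts Lemma A.2. Thus $\|d(b)\|_\infty\le E\zeta$.

*Step 2: existence.* By Lemma A.1 and Brouwer's theorem, $F$ has a fixed point. Apply Step 1 with $\zeta=0$.

*Step 3: membership in PPAD.* For a self-map of a box that is computable in polynomial time and has a Lipschitz constant of polynomial bit length, finding $b$ with $\|F(b)-b\|_\infty\le\zeta$ is in PPAD (Papadimitriou, 1994; Etessami & Yannakakis, 2010). It remains to compute $x(b)$.

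The route depends only on the $\min\{K,L\}$ largest biased scores in each group. Enumerate the type and the at most $L^{NK}$ ordered choices of the experts that hold them. For each choice, the joint density of their scores is a product of uniform densities and of distribution functions of the other experts. It is a polynomial of degree at most $E$ on each of polynomially many polytopes. The comparisons made by the rule cut these by a constant number of hyperplanes. Each load is thus a sum of polynomially many integrals of polynomials over rational polytopes of dimension at most $NK$. This dimension is fixed, so triangulation computes them in polynomial time. □

### A.3 Proof of Theorem 4.2

In the cases of (a), the released rule agrees almost surely with exact selection, and Proposition 4.4(a) applies. Membership in PPAD for (b) and (c) follows from Theorem 4.1 when $L>q$. When $L=q$, the rule selects whole groups, and the same proof works with biases that are constant on groups, using (1) only for the group scores. We now prove hardness for $1<M<N$ and $q\ge2$.

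**The source problem.** An instance of PURE-CIRCUIT has nodes with values in $\{0,1,\bot\}$. Each node is the output of exactly one gate, and cycles are allowed. There are two kinds of gate.

- NOR has two inputs and one output. The output must be 1 if both inputs are 0, and 0 if some input is 1.
- PURIFY has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if it lies in $\{0,1\}$.

Satisfying all gates is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). *PCP for PPAD* is equivalent to the statement that satisfying all but a $\delta_0$ fraction of the gates is PPAD-hard for some constant $\delta_0>0$ (Deligkas et al., 2026, Theorem 2.2).

**Clipped circuits.** A *clipped circuit* has nodes on two sides, numbered 1 and 2. Node $v$ has a constant $c_v\in[-1,1]$, a set $I_v^+$ of at most two inputs on the other side, and a set $I_v^-$ of at most one input on its own side, different from $v$. An assignment $y$ with values in $[0,1]$ *satisfies* $v$ if

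$$|y_v-\operatorname{clip}(\lambda_v)|\le\alpha:=\frac1{100},\qquad\text{where}\quad\lambda_v=c_v+\sum_{u\in I_v^+}y_u-\sum_{u\in I_v^-}y_u .$$

**Lemma A.3 (From PURE-CIRCUIT to clipped circuits).** *Read values at most $1/8$ as 0, values at least $7/8$ as 1, and other values as $\bot$. Each gate can be replaced by at most 12 nodes, including its outputs, so that the gate is satisfied whenever these nodes are.*

*Proof.* Put the original nodes on side 1. Two copying nodes on side 2 and one adding node on side 1 compute $A_c(y,y')=\operatorname{clip}(y+y'+c)$ within $3\alpha$. The two arguments may come from the same node.

For NOR, compute $t=1-A_0(y,y')$ and output $A_{-1/2}(t,t)$. This uses 7 nodes and has error at most $11\alpha<1/8$. Without error, the output is 1 if $y,y'\le1/8$, and 0 if either is at least $7/8$.

For PURIFY, output $A_0(t,t)$ once for $t=A_{-1/2}(y,y)$ and once for $t=A_{-1}(y,y)$. This uses 12 nodes and gives $\operatorname{clip}(4y-1)$ and $\operatorname{clip}(4y-2)$ within $9\alpha$. Both are 0 for $y\le1/8$ and 1 for $y\ge7/8$. The first is 1 for $y\ge1/2$, and the second is 0 for $y\le1/2$. □

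**The experts.** Take a clipped circuit with $m$ nodes, and index the groups by $\mathbb Z_N$. For each *copy* $j\in\mathbb Z_N$ and node $v$, reserve a *kit* $(j,v)$ of $K+1$ experts. It has one *output* in group $j+\operatorname{side}(v)$ and $q$ *anchors* in each of the groups $j+1,\dots,j+M$. The output's group is the *home* of the kit, and the other of $j+1$ and $j+2$ is its *rival*. The *inputs* of the kit are the outputs of the kits $(j,u)$ with $u\in I_v^+\cup I_v^-$.

The kits are disjoint and occupy $(K+1)m$ experts of each group. The other experts are *spare*. We choose $L\ge(K+1)(m+1)$ later.

**The traffic.** There are $T=N(2m+1)$ score vectors, called *templates*. The *plain template* of copy $j$ is

$$a_e=-20\cdot[e\notin G_j]-30\cdot[e\text{ lies in a kit}].$$

For each kit $(j,v)$, a *test template* and a *gate template* are obtained from it by *raising* a few scores to the following values.

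| Expert | Test template | Gate template |
|---|---|---|
| output | $-1$ | $0$ |
| anchors in the home group | $0$ | $-r_v$ |
| input from $I_v^-$ (home group) | $-1$ | $-r_v$ |
| anchors in the rival group | $0$ | $-4$ |
| inputs from $I_v^+$ (rival group) | $-1$ | $-4$ |
| anchors in groups $j+3,\dots,j+M$ | $0$ | $-2$ |

Here $r_v=(4q+c_v)/(q-1)\in[4,9]$. A template of copy $j$ raises at most $q+2\le K$ experts in any group, and none in $G_j$.

Put $\sigma=1/(3200q^2)$ and $\eta=8q\sigma$, so that $\alpha=4q\eta$. A type is a pair of a template and a group, and its base vector is the template plus $4\sigma$ on that group. All $NT$ types are equally likely. With the noise, a token's scores exceed its template by a *perturbation* in $[0,5\sigma]^E$.

Call a bias *light* if every load is below

$$w=\frac1{N^2(K+1)T}.$$

For $p\in\mathbb R^E$, let $f_g(p)$ be the $(K+1)$-th largest entry in $G_g$, and define the *level* $\ell(p)=\max_gf_g(p)$. The next lemma makes no assumption on the size of the biases.

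**Lemma A.4 (Cutoff).** *Let $b$ be light, let $a$ be a template, and put $p=a+b$.*

*(i) Every group has $\pi_g(p)\le\ell(p)+\sigma$.*

*(ii) Every expert that a token with template $a$ can select has $p_e\ge\ell(p)-7\sigma$.*

*Proof.* We first show that for every group $g$,

$$\pi_g(p)\le f_g(p)+\sigma\qquad\text{or}\qquad\pi_g(p)\le\ell(p)-3\sigma. \tag{2}$$

Let $X$ contain the $K+1$ largest entries of $p$ in each group. A token of type $(a,g)$ selects an expert of $X$ with probability less than $NT\cdot|X|\,w=1$. Some token of this type therefore avoids $X$. Let $p'$ be its biased scores and $e\in G_h$ its best selected expert. The group with the highest score is kept, so

$$p'_e\ge\pi_g(p')\ge\pi_g(p)+4\sigma.$$

Since $e\notin X$, we have $p_e\le f_h(p)$. If $h=g$, then $p'_e\le f_g(p)+5\sigma$. Otherwise $p'_e\le\ell(p)+\sigma$. This proves (2), and hence (i).

For (ii), take any token with template $a$. We claim that it keeps a group $g$ with $f_g(p)\ge\ell(p)-2\sigma$. This is clear if it keeps a group that attains the level. If not, every kept group ranks above such a group. Because $M\ge2$, some kept group $g$ did not receive the extra $4\sigma$, and so $\pi_g(p)+\sigma\ge\ell(p)$. The second alternative of (2) then fails, and the first proves the claim.

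The kept groups thus contain $K$ experts with biased score at least $\ell(p)-2\sigma$. Every selected expert scores at least this much, and its perturbation is at most $5\sigma$. □

**Lemma A.5 (Decoding).** *Let $b$ be light, and let every group contain at least $K+1$ live spare experts. From $b$ one can compute in polynomial time a copy $j$ and an assignment $y$ that satisfies every node $v$ whose kit $(j,v)$ has no dead expert.*

*Proof.* Let $\tilde b$ be $b$ with 30 subtracted on all kit experts. Shift $b$ so that $\ell(\tilde b)=0$, and choose $j$ with $f_j(\tilde b)=0$. Write $b_v$ for the bias of the output of kit $(j,v)$, and put $y_v=\operatorname{clip}(b_v)$.

*Step 1: the templates of copy $j$ have level 0.* Every template has $a+b\ge\tilde b-20$, and so has level at least $-20$. Template scores are nonpositive. By Lemma A.4(ii), a live spare expert therefore has $\tilde b_e\ge-20-7\sigma$. Hence $f_g(\tilde b)\ge-20-7\sigma$ for every $g$.

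The plain template of copy $g$ has level at most $\max\{f_g(\tilde b),-20\}\le f_g(\tilde b)+7\sigma$. Lemma A.4(i) now gives $\pi_g(\tilde b)\le f_g(\tilde b)+8\sigma$. The $q$ largest entries of $\tilde b$ in $G_g$ are all at least $f_g(\tilde b)$, so none exceeds $f_g(\tilde b)+8q\sigma$. Thus $\tilde b\le\eta$ everywhere.

Now let $p=a+b$ for a template of copy $j$. In $G_j$, its entries are at most $\eta$, and $f_j(p)=0$. Outside $G_j$, the entries that are not raised are at most $-19$. At most $K$ entries of a group are raised, so $\ell(p)=0$.

*Step 2: the biases of a live kit.* Fix a kit $(j,v)$ without dead experts. Each of its experts $e$ can be selected under some template $a$. If $a$ does not raise $e$, then $a_e\le-30$, and Lemma A.4(ii) gives $b_e\ge10-7\sigma$. If $a$ raises $e$, then $a$ belongs to copy $j$, and $b_e\ge-a_e-7\sigma$. In both cases $b_e\ge-7\sigma$. Only the kit's own gate template gives its output a score above $-1$. Therefore

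$$b_v\ge1-7\sigma,\quad\text{or the output can be selected under its own gate template.} \tag{3}$$

Under the kit's test template, each of the groups $j+1,\dots,j+M$ has $q$ anchors with entries at least $-7\sigma$. By Lemma A.4(i), its group score is at most $\sigma$. No entry in these groups can therefore exceed $q\sigma+7(q-1)\sigma\le\eta$. It follows that the anchors have $|b_e|\le\eta$, the output has $|b_v-y_v|\le\eta$, and every input has $b_u\le1+\eta$.

*Step 3: the gate template compares $y_v$ with $\lambda_v$.* If an input has $b_u<-\eta$, replacing its bias by $-\eta$ changes no group score of $a+b$. Indeed, its group holds $q$ anchors with the same template score and bias at least $-\eta$. After this replacement, each raised entry is within $\eta$ of its *ideal* value, obtained by giving the anchors bias 0 and the output and inputs their values in $y$. In these groups, the entries that are not raised lie below all anchors.

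With ideal values, the sums of the $q$ largest entries are

$$\text{home: }\ y_v+\sum_{u\in I_v^-}y_u-(q-1)r_v,\qquad\text{rival: }\ \sum_{u\in I_v^+}y_u-4q.$$

Their difference is $y_v-\lambda_v$. For any token with this template, the actual difference is within $2q\eta+5q\sigma<\alpha$ of it.

For such a token, the rival's group score lies in $[-4-\eta,\,-3+2\eta]$. Group $j$ and the $M-2$ groups $j+3,\dots,j+M$ score at least $-2-\eta$. The groups outside $j,\dots,j+M$ score below $-18$. The home group is therefore kept exactly when it ranks above the rival.

*Step 4: lower bound on $y_v$.* Under the first alternative of (3), $y_v\ge1-\alpha$. Under the second, some token keeps the home group, so $y_v\ge\lambda_v-\alpha$ by Step 3. Since also $y_v\ge0$, both cases give $y_v\ge\operatorname{clip}(\lambda_v)-\alpha$.

*Step 5: upper bound on $y_v$.* Suppose that $y_v>\operatorname{clip}(\lambda_v)+\alpha$. Then $\lambda_v<1$, so $y_v>\lambda_v+\alpha$, and every token with the gate template keeps the home group. Moreover $b_v\ge y_v>\alpha$, whereas all other biased scores of the token are at most $\eta+5\sigma<\alpha$. Every such token selects the output. Its load is at least $1/T>w$, which contradicts lightness. □

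*Proof of (b).* Apply Lemma A.3 to a PURE-CIRCUIT instance. Choose $L\ge(K+1)(m+1)$, polynomial in $m$, such that $KE^{-\varepsilon}<w$. A bias as in (b) has loads at most $E^{1-\varepsilon}\kappa=KE^{-\varepsilon}$, so it is light. It has no dead expert. By Lemmas A.5 and A.3, it yields an assignment that satisfies all gates. □

*Proof of (c).* Choose $L=Cm$ with $C=8K(K+1)N^2$. Then

$$2\kappa=\frac1{4(K+1)N^3m}<w.$$

Let all loads be at most $(1+\delta)\kappa$, where $\delta\le1/(2N)$. Then the bias is light. The loads sum to $E\kappa$, so at most $\delta E\le L/2$ experts are dead. Every group has at least $L/2-(K+1)m\ge K+1$ live spare experts, and Lemma A.5 applies. The kits are disjoint, so at most $\delta NCm$ nodes are unsatisfied. By Lemma A.3, at most a $12NC\delta$ fraction of the gates is unsatisfied.

Taking $\delta=\delta_0/(12NC)$ proves the second claim. For the first, start from an instance with $m_0$ gates and take $k$ disjoint duplicates of it, with $k^\varepsilon>12NCm_0$. Since $E\ge k$, the choice $\delta=E^{-\varepsilon}$ is at most $1/(2N)$ and leaves fewer than $k$ gates unsatisfied. Some duplicate is therefore fully satisfied. □

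### A.4 Proof of Theorem 4.3

We multiply scores and biases by 100, so that the steps are at most $0.1$, and we take $\sigma=0.1$. Four groups are *active* and indexed by $\mathbb Z_4$. The other four are *passive*.

*The traffic.* Scores that are not listed are 0.

- A *swap* token $(k,g)$, for active groups $k$ and $g$, draws distinct passive groups $h,h',h''$ uniformly. Group $k$ has scores $60,10,10,10,10$. Group $g$ has $40,5$. Group $h$ has $23,22,21,20,19$. Groups $h'$ and $h''$ each have one score 60. For each $k$, this token has probability $1/8$ with $g=k+1$, and $1/24$ with $g=k+2$.
- A *fence* token for an active group $k$ has eight scores 22 in group $k$ and eight scores 20 in group $k+2$. Each has probability $5/96$.
- A *filler* token for a passive group has eight scores 22 in that group. Each has probability $1/32$.

The probabilities sum to 1. Every token shifts the positions of the experts inside the groups by a uniformly random cyclic shift. Finally, we add $1/2$ to all scores of group 0 and subtract $1/2$ from those of group 2. Adding 1 and dividing by 100 puts all scores in $[0,1]$.

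Call a bias *regular* if it is constant on each group, is zero on the passive groups, and gives the active groups total offsets (bias plus the added $\pm1/2$) with $\beta_{k+2}=-\beta_k$ and $|\beta_k|\le1.15$. The zero bias is regular, with $(\beta_0,\beta_1)=(1/2,0)$.

*Step 1: loads at a regular bias.* A swap token keeps $k$, $h'$, $h''$ and the better of $g$ and $h$. The top two listed scores of $g$ and of $h$ both sum to 45. Hence $g$ wins with probability $(1+\varphi(\beta_g))/2$, where $\varphi$ is odd, nondecreasing, positive on $(0,\infty)$ and equal to 1 on $[0.1,\infty)$.

If $g$ wins, the token takes five experts from $k$ and one from $g$. If $h$ wins, it takes five from $h$, one from $k$ and none from $g$. The swap tokens therefore give an active group $k$ the expected number of assignments

$$\frac{3+2\varphi(\beta_{k+1})}8+\frac{3-2\varphi(\beta_k)}{24}+\Big(\frac18+\frac1{24}\Big)\frac{1+\varphi(\beta_k)}2=\frac7{12}+\frac{\varphi(\beta_{k+1})}4 .$$

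The fence token of $k$ takes all eight experts from $k$ if $\beta_k\ge-0.95$, all eight from $k+2$ if $\beta_k\le-1.05$, and a mixture in between. The fence tokens thus give group $k$ the load $\frac5{12}(1+\chi(\beta_k))$, where $\chi$ is odd, vanishes on $[0,0.95]$, is nonnegative beyond, and equals 1 from $1.05$ on.

The fair share of a group is $K/N=1$. The excess of active group $k$ is therefore

$$D_k=\frac14\varphi(\beta_{k+1})+\frac5{12}\chi(\beta_k). \tag{4}$$

In particular, $D_{k+2}=-D_k$. The passive groups receive 4 in total, and by symmetry each receives exactly 1. The cyclic shifts divide each group's load equally among its experts.

*Step 2: the bias stays regular.* By Step 1, both updates preserve the symmetries of a regular bias. Each $\beta_k$ moves by at most $0.1$, against the sign of $D_k$. If $|\beta_k|\ge1.05$, then $D_k$ has the sign of $\beta_k$, because $5/12>1/4$. Hence $|\beta_k|\le1.15$ at every step.

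*Step 3: the offsets stay away from zero.* Let $\psi(t)=|t|$ and $\psi'=\operatorname{sign}$ for the sign update. Let $\psi(t)=\int_0^t\varphi$ and $\psi'=\varphi$ for the proportional update. In both cases $\psi$ is convex, and $|t|-0.1\le\psi(t)\le|t|$. Put $V=\psi(\beta_0)+\psi(\beta_1)$, which is initially at least $0.4$.

If $|\beta_0|,|\beta_1|\le0.95$, then by (4) the step of $(\beta_0,\beta_1)$ is a multiple of $(-\psi'(\beta_1),\psi'(\beta_0))$. This vector is orthogonal to a subgradient of $V$, so $V$ does not decrease. Otherwise one of $|\beta_0|,|\beta_1|$ exceeds $0.95$, and $V\ge0.75$ after the step. Hence $V\ge0.4$ forever.

*Step 4: some group is overloaded.* At every step, Step 3 gives a $k$ with $\beta_{k+1}\ge0.2$. If $\beta_k\ge-0.95$, then $D_k\ge1/4$ by (4). Otherwise $\beta_{k+2}>0.95$, and $D_{k+1}\ge1/4$. □

### A.5 Proof of Proposition 4.4

*Proof of (a).* Let $\Phi(b)=\mathbb E\,H(s+b)-\kappa\mathbf 1^\top b$. Choosing $M$ random groups and $q$ random experts in each gives a legal route with mean $\kappa\mathbf 1$, so $\Phi\ge0$. Also $\Phi(0)\le K$. The best route is almost surely unique, so $\nabla\Phi=d$. By Lemma A.1, for $\gamma=\sigma/E$ and any vector $\hat d$,

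$$\Phi(b-\gamma\hat d)\le\Phi(b)-\frac\gamma2\Big(\|d(b)\|_2^2-\|\hat d-d(b)\|_2^2\Big). \tag{5}$$

Summing (5) with $\hat d=d(b^i)$ proves the first claim.

For the algorithm, estimate $d$ within $\varepsilon\kappa/4$ in Euclidean norm from polynomially many sampled tokens. Stop when $\|\hat d\|_2\le3\varepsilon\kappa/4$, at which point the bias is $\varepsilon$-balanced. Before that, $\|d\|_2\ge\varepsilon\kappa/2$, and each step lowers $\Phi$ by at least $3\gamma\varepsilon^2\kappa^2/32$. The number of steps is therefore polynomial. □

*Proof of (b).* We apply the argument of (a) twice. Let $\rho_g(c)$ be the probability that group $g$ is kept, which does not depend on $b$. The function

$$\mathbb E\max_{|A|=M}\sum_{g\in A}\big(\pi_g(s)+c_g\big)-\frac MN\mathbf 1^\top c$$

is nonnegative, is at most $M$ at zero, and has gradient $\rho(c)-\frac MN\mathbf 1$. The proof of Lemma A.1 gives this gradient a Lipschitz constant polynomial in $E/\sigma$. We can thus find $c$ with every $\rho_g$ within a factor $1\pm\varepsilon/2$ of $M/N$.

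Fix this $c$, and put $\bar x_e=\rho_gq/L$ for $e\in G_g$, so that $|\bar x_e-\kappa|\le\varepsilon\kappa/2$. Consider

$$\mathbb E\max_z\,(s+b)^\top z-\bar x^\top b,$$

where $z$ ranges over the $K$-subsets of the kept experts. A uniformly random such subset has mean $\bar x$, so this function is nonnegative. It is at most $K$ at zero and has gradient $x(b)-\bar x$. Changing $b$ to $b'$ changes a route only if two biased scores lie within $2\|b-b'\|_\infty$ of each other. This has probability at most $2E^2\|b-b'\|_\infty/\sigma$, so the gradient again has a polynomial Lipschitz constant. We can thus find $b$ with $\|x(b)-\bar x\|_\infty\le\varepsilon\kappa/2$. □

*Proof of (c).* The entries of each $b^i$ sum to zero, and $\|d\|_2^2\le K$. If $\|b^i\|_2\ge R\sqrt E$, then $\operatorname{sp}(b^i)\ge R$, and Lemma A.2 gives

$$\|b^{i+1}\|_2^2\le\|b^i\|_2^2-2\gamma+\gamma^2K\le\|b^i\|_2^2 .$$

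Every step has length at most 1, so $\|b^i\|_2\le R\sqrt E+1$ for all $i$. The claim follows from $\gamma\sum_{i<I}d(b^i)=-b^I$. □
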